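# THE WOLF ATTACK PROBABILITY OF SCORE-NORMALIZED MAP ADAPTATION WITH GAUSSIAN SPEAKER POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known two-trial wolf against maximum a posteriori (MAP) speaker adaptation stops working when each score is normalized by its mean and standard deviation over the speakers. We ask how secure the normalized system is. We assume fixed covariances, mixture weights bounded below, a nondegenerate Gaussian population of adapted means, and an attacker who can submit arbitrary feature vectors. First, we prove that the wolf attack probability at a large threshold $\tau$ is $e^{-\Theta(\tau^2)}$, $e^{-\Theta(\tau)}$ or $\Theta(\tau^{-2})$, and that the covariances alone decide which. Second, for almost every background model in which no covariance dominates all the others, it is asymptotic to $2/(e^2\tau^2)$. Such a system, tuned to a nominal rate of $2.1\times10^{-7}$, accepts a wolf for 1.1% of the speakers. Third, under a bounded-density model of secrecy, hiding the covariances of such a system only lowers the probability to $\tau^{-3}$, up to logarithmic factors.

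**Index Terms**— biometrics, speaker verification, wolf attack, MAP adaptation, score normalization

## 1. INTRODUCTION

The wolf attack probability (WAP) of a biometric system is the largest fraction of users that one input can impersonate [1, 2]. Ohki and Otsuka [3] showed that it is large for speaker verification by MAP adaptation of a universal background model (UBM) [4]. When covariances are not adapted, the score of a large feature vector $x$ is nearly linear in $x$, so either $x$ or $-x$ is accepted.

There is a natural repair. One computes the mean and standard deviation of the input's score over the speakers, and accepts only a score more than $\tau$ standard deviations above the mean. This is T-norm [5]. It is also the wolf countermeasure of Inuma et al. [2], who proved that its WAP is the Gaussian tail $Q(\tau)$ if every input has normally distributed scores. For a Gaussian speaker population the wolves of [3] have asymptotically normal scores, so the repair defeats them.

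This paper determines the WAP of the repaired system over all utterances, of any length and amplitude. We assume throughout that covariances are not adapted, that weights are bounded below, and that the adapted means have a nondegenerate Gaussian law. As in [3], the attacker controls the feature vectors. Our contributions are the following.

1. For almost all covariances without a dominant component, WAP is at least $2/(e^2(1+\tau^2))$ at every threshold. This is asymptotically exact, although the constant involves neither the dimension nor the model (Theorem 1 and Proposition 1).
2. For every UBM with at least two components, WAP is $e^{-\Theta(\tau^2)}$, $e^{-\Theta(\tau)}$ or $\Theta(\tau^{-2})$, by an explicit criterion on the covariances (Theorem 2).
3. Suppose the covariances are secret and random, their differences have bounded densities, and the case in item 1 has positive probability. Under uniform bounds on the parameters, the best attack then succeeds with probability $\tau^{-3+o(1)}$ (Theorem 3).

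## 2. PREVIOUS WORKS

Wolves were named by Doddington et al. [6], and Une et al. [1] made them the basis of a security measure. Kryszczuk and Drygajlo [7] observed that likelihood-ratio verifiers can accept inputs far from the training data. Attacks that match many users have been demonstrated experimentally on adapted Gaussian mixtures [8], neural speaker verifiers [9] and face recognition services [10]. These experiments bound WAP from below for particular systems.

The closest works are [2] and [3]. From [3] we take the use of large antipodal frames, and the observation that the widest component determines the score of a large frame. That analysis concerns a fixed threshold and follows a single widest component. Our attacks use directions in which two components compete. The normality hypothesis of [2, Theorem 2] fails in those directions, even for an exactly Gaussian population. To our knowledge, the only bound on the normalized system available without that hypothesis was Cantelli's inequality, $\mathrm{WAP}\le1/(1+\tau^2)$.

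We also need a tail bound for convex functions of a Gaussian vector. Paouris and Valettas [11] bounded the lower tail in terms of the variance. Huang, Tang and Wang [12] found the optimal lower-tail curve, which is attained by hinge functions. They also used hinges to show that the best uniform decay power for the upper tail is 2 [12, Proposition 7.2], and left the constant undetermined. Lemmas 1 and 2 give the whole optimal upper-tail curve and its constant. Like [11, 12], we start from Ehrhard's inequality [13]. The factor $e^2/2$ and the tangent-line argument in Lemma 2 come from the tail comparisons of Pinelis [15] and Bentkus [16].

## 3. VULNERABILITY IN NORMALIZED SCORING

### 3.1. MAP Adaptation

Let the UBM be $p(x)=\sum_{i=1}^M w_i\,\mathcal N(x\,|\,\mu_i,\Sigma_i)$ on $\mathbb R^D$, with $M\ge2$. Put $A_i=\Sigma_i^{-1}$ and $q_i(x)=x^\top A_ix$. We consider adaptation with fixed covariances, called linear scoring in [3]. The model of a speaker $u$ is

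$$\widehat p(x\,|\,u)=\sum_{i=1}^M\widehat w_i^u\,\mathcal N(x\,|\,\theta_i,\Sigma_i),\tag{1}$$

where $\theta=(\theta_1,\dots,\theta_M)\in\mathbb R^n$, $n=MD$, collects the adapted means of $u$.

**Population assumption.** For a random speaker, $\theta=\bar\theta+\Gamma^{1/2}Z$, where $Z$ is standard normal in $\mathbb R^n$ and $\Gamma$ is positive definite. The weights satisfy $\widehat w_i^u\ge w_0>0$ and may depend on $\theta$ in any way.

This is the population suggested by the MAP prior itself. With relevance factor $r$, known alignments and fixed counts $n_i>0$, that prior makes the $\theta_i$ independent and normal, with mean $\mu_i$ and covariance $n_i\Sigma_i/(r(n_i+r))$.

A *system* is a UBM together with such a population. Let $K$ bound $\|\bar\theta\|$, $1/w_0$, and the operator norms of $\Sigma_i,A_i,\Gamma,\Gamma^{-1}$. Positive constants $c,C$ may change from line to line. They may depend on the system, but never on the utterance or the threshold. We call them *uniform* if they depend only on $D,M,K$. We write $V=1+\|Z\|^2$, so that $\Pr[V>t]\le Ce^{-t/4}$.

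### 3.2. Normalized Likelihood Ratio

An utterance $X$ is a finite sequence of $F\ge1$ frames. Its usual score is the average of $\log(\widehat p(x|u)/p(x))$ over the frames. The denominator does not depend on $u$ and cancels in the normalization, so we work with

$$S_X=\frac1F\sum_{x\in X}\log\widehat p(x\,|\,u),\qquad\sigma_X=\operatorname{sd}(S_X).\tag{2}$$

In particular, enlarging the variances in the denominator, as suggested in [3], leaves the normalized decision unchanged.

For a square-integrable random variable $Y$, put $T_\tau(Y)=\Pr[Y>\mathbb EY+\tau\operatorname{sd}(Y)]$.

**Definition 1.** *For $\tau>0$, the acceptance rate of $X$ is $\mathrm{AR}_\tau(X)=T_\tau(S_X)$, and $\mathrm{WAP}(\tau)=\sup_X\mathrm{AR}_\tau(X)$.*

We use three elementary facts. The first is Cantelli's inequality, $T_\tau(Y)\le1/(1+\tau^2)$. The second follows from the Cauchy–Schwarz inequality:

$$\mathbb EY+\tau\operatorname{sd}(Y)\le\sqrt{1+\tau^2}\,\|Y\|_2.\tag{3}$$

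Third, if increasing affine images of scores $S_{X_k}$ converge in $L^2$ to $Y$, then the portmanteau theorem gives

$$\mathrm{WAP}(\tau)\ge\liminf_k\mathrm{AR}_\tau(X_k)\ge T_\tau(Y).\tag{4}$$

### 3.3. Upper Tail of Convex Scores

Let $g$ be a standard normal variable, with density $\varphi$ and tail $Q$. Put $m_k(a)=\mathbb E(g-a)_+^k$. Then $m_1=\varphi-aQ$, $m_2=Q-am_1$, $m_1'=-Q$ and $m_2'=-2m_1$. By Cauchy–Schwarz, the ratio $\rho=m_2/m_1^2$ satisfies

$$\rho'=2(Qm_2-m_1^2)/m_1^3>0\qquad\text{and}\qquad\rho\ge1/Q.\tag{5}$$

Also $\rho\to1$ as $a\to-\infty$. Hence for each $\tau>0$ we can define $a_\tau$, $\delta_\tau$ and $H(\tau)$ by

$$\rho(a_\tau)=1+\tau^2,\qquad\delta_\tau=\frac{m_2(a_\tau)}{m_1(a_\tau)},\qquad H(\tau)=Q(a_\tau+\delta_\tau).\tag{6}$$

**Lemma 1.** *If $f:\mathbb R^n\to\mathbb R$ is convex and $f(Z)$ is square-integrable, then $T_\tau(f(Z))\le H(\tau)$ for all $\tau>0$. Equality holds for the hinge $(g-a_\tau)_+$.*

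*Proof.* Let $h=(g-a_\tau)_+$ and $b=a_\tau+\delta_\tau$, and evaluate $m_1,m_2$ at $a_\tau$. By (6), $\operatorname{sd}(h)=\tau m_1$. Therefore

$$\mathbb Eh+\tau\operatorname{sd}(h)=(1+\tau^2)m_1=\delta_\tau=\sqrt{1+\tau^2}\,\|h\|_2,\tag{7}$$

which gives the equality case.

A standard consequence of Ehrhard's inequality [13] is that $f(Z)$ has the law of $\psi(g)$ for a convex nondecreasing $\psi:\mathbb R\to\mathbb R$; see [14, Section 2]. Under the probability measure with density $h/m_1$, the mean of $g$ is $b$. Jensen's inequality and Cauchy–Schwarz give

$$\psi(b)\le\frac{\mathbb E[\psi(g)h]}{m_1}=\mathbb E\psi(g)+\frac{\operatorname{Cov}(\psi(g),h)}{m_1}\le\mathbb E\psi(g)+\tau\operatorname{sd}(\psi(g)).\tag{8}$$

Since $\psi$ is nondecreasing, $\psi(g)$ can exceed the right side only if $g>b$. □

**Lemma 2.** *For all $\tau>0$, $H(\tau)\ge2/(e^2(1+\tau^2))$. As $\tau\to\infty$, $\tau^2H(\tau)\to2/e^2$ and $H'(\tau)=O(\tau^{-3})$.*

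*Proof.* Keep $b$ as above, and put $k=\varphi(b)/Q(b)$ and $a'=b-2/k$. Since $Q$ is log-concave, $Q(z)\le Q(b)e^{-k(z-b)}$ for all $z$. Thus

$$m_2(a')=\int_0^\infty2y\,Q(a'+y)\,dy\le2e^2Q(b)/k^2.$$

Apply the first inequality in (8) to $\psi(z)=(z-a')_+$, and then apply Cauchy–Schwarz. This gives $4/k^2\le(1+\tau^2)m_2(a')$, and the first claim follows.

For $a>0$ and $y\ge0$, the ratio $Q(a+y/a)/Q(a)$ is at most $e^{-y}$. It tends to $e^{-y}$, locally uniformly, as $a\to\infty$. By dominated convergence,

$$m_1(a)\sim Q(a)/a,\qquad m_2(a)\sim2Q(a)/a^2,\qquad m_2(a)\le2Q(a)/a^2.\tag{9}$$

Hence $1+\tau^2\sim2/Q(a_\tau)$, $\delta_\tau\sim2/a_\tau$, and $H(\tau)\sim e^{-2}Q(a_\tau)\sim2/(e^2\tau^2)$.

Finally, $(a+m_2/m_1)'=(Qm_2-m_1^2)/m_1^2$. Comparing with (5) gives $db/d\tau=\tau m_1=\tau\delta_\tau/(1+\tau^2)$. Since $\varphi(b)\sim a_\tau Q(b)$, we obtain $H'(\tau)\sim-2H(\tau)/\tau$. □

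### 3.4. Wolf in Normalized Scoring

The score is not convex in $\theta$, so Lemma 1 does not apply directly. The next two lemmas show that the normalized score is close to a convex function, uniformly over all utterances. Define

$$\ell_i(x)=x^\top A_i\theta_i-\tfrac12q_i(x),\qquad G_x=\max_i\ell_i(x),\qquad G_X=\frac1F\sum_{x\in X}G_x.$$

Each $\ell_i(x)$ is affine in $Z$, so $G_X$ is convex in $Z$.

**Lemma 3.** *For every utterance, $-CV\le S_X-G_X\le C$, with a uniform constant.*

*Proof.* The $i$th term of (1) is $\exp(\ell_i(x)+e_i)$, where

$$e_i=\log\widehat w_i^u-\tfrac12\log\det(2\pi\Sigma_i)-\tfrac12q_i(\theta_i)\in[-CV,C].$$

A sum of $M$ positive terms lies between its largest term and $M$ times that term. Take logarithms and average over the frames. □

An attacker might try to magnify this error by making $\sigma_X$ small, through cancellation among many frames. This is impossible.

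**Lemma 4.** *For every utterance, $\sigma_X\ge c$, with a uniform constant.*

*Proof.* Let $f(\theta)=F^{-1}\sum_{x\in X}\log\sum_i\mathcal N(x|\theta_i,\Sigma_i)$ and $\kappa=\log K$. Then $|S_X-f(\theta)|\le\kappa$. For $\eta\in\mathbb R^D$, put $d=(\Sigma_1\eta,\dots,\Sigma_M\eta)$. We have

$$\mathcal N(x\,|\,\theta_i\pm\Sigma_i\eta,\Sigma_i)=\mathcal N(x\,|\,\theta_i,\Sigma_i)\exp\left(\pm\eta^\top x\mp\eta^\top\theta_i-\tfrac12\eta^\top\Sigma_i\eta\right).$$

The factor $e^{\pm\eta^\top x}$ is common to all components, so it cancels in a second difference. For $\|\theta\|\le1$ this gives

$$f(\theta+d)+f(\theta-d)-2f(\theta)\le2\|\eta\|-\|\eta\|^2/K.$$

Fix $\eta$ so that the right side is at most $-4(\kappa+1)$. Then one of these three values of $f$ is at distance at least $\kappa+1$ from $\mathbb ES_X$. The unit ball is therefore covered by three translates of

$$E=\{\theta:\ \|\theta\|\le1+\|d\|,\ \ |f(\theta)-\mathbb ES_X|\ge\kappa+1\}.$$

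So $E$ has at least a third of the volume of the unit ball. The density of $\theta$ has a uniform positive lower bound on $E$, and $|S_X-\mathbb ES_X|\ge1$ there. □

**Definition 2.** *For a unit vector $v$, the components minimizing $q_i(v)$ are called* widest *at $v$. The* gap *$\Delta(v)$ is the second smallest of $q_1(v),\dots,q_M(v)$ minus the smallest, counted with multiplicity. A* simple tie *is a unit vector $v$ at which exactly two components $i,j$ are widest and $(A_i-A_j)v\ne0$. Component $i$ is* dominant *if $\Sigma_i-\Sigma_j$ is positive definite for all $j\ne i$.*

A dominant component exists exactly when $\Delta>0$ everywhere. Indeed, in that case the widest component is locally constant and is the same at $\pm v$, so it is the same in every direction.

**Theorem 1.** *For every system and every $\tau\ge2$,*

$$\mathrm{WAP}(\tau)\le H(\tau)+C\tau^{-3}\log\tau.\tag{10}$$

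*If the UBM has a simple tie, then for every $\tau>0$,*

$$\mathrm{WAP}(\tau)\ge H(\tau)\ge\frac{2}{e^2(1+\tau^2)},\tag{11}$$

*and consequently $\tau^2\,\mathrm{WAP}(\tau)\to2/e^2$ as $\tau\to\infty$.*

*Proof.* It suffices to prove (10) for large $\tau$. By Lemmas 3 and 4, the normalized score $Y=(S_X-\mathbb ES_X)/\sigma_X$ equals $f(Z)+R$, where $f$ is convex and $|R|\le CV$. Take $r=C_1\log\tau$, with $C_1$ so large that

$$\Pr[|R|>r]\le\tau^{-3},\qquad\|(|R|-r)_+\|_2\le1/\tau.$$

The function $h=(f(Z)-r)_+$ is convex in $Z$. It satisfies $h\le Y_++(|R|-r)_+$, so $\|h\|_2\le1+1/\tau$. With $\tau'=\tau-2r-2$,

$$\mathbb Eh+\tau'\operatorname{sd}(h)\le(1+\tau')(1+1/\tau)\le\tau-2r.$$

If $Y>\tau$ and $|R|\le r$, then $h>\tau-2r$. Lemma 1 now gives $\mathrm{AR}_\tau(X)\le H(\tau')+\tau^{-3}$. The derivative bound in Lemma 2 yields (10).

For (11), let components 1 and 2 have a simple tie at $v$. Put $B=A_2-A_1$ and $v'=Bv/\|Bv\|^2$, so that $v^\top Bv=0$ and $v^\top Bv'=1$. For fixed $s\in\mathbb R$, take the utterance $X=(x,y)$ with

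$$x=\lambda v+sv',\qquad y=-\lambda v-\sqrt\lambda\,v'.\tag{12}$$

Then $x^\top Bx=2\lambda s+O(1)$ and $y^\top By=2\lambda^{3/2}+O(\lambda)$. Let

$$\xi=v^\top(A_2\theta_2-A_1\theta_1),$$

which is normal with positive variance. For each speaker, as $\lambda\to\infty$:

- $(\ell_2(x)-\ell_1(x))/\lambda\to\xi-s$;
- $(\ell_j(x)-\ell_1(x))/\lambda\to-\infty$ for $j\ge3$;
- $(\ell_j(y)-\ell_1(y))/\lambda\to-\infty$ for $j\ge2$.

For large $\lambda$, the positive parts of these quotients are bounded by a fixed multiple of $V$. Moreover $(x+y)/\lambda\to0$, so the random part of $(\ell_1(x)+\ell_1(y))/\lambda$ tends to zero. Lemma 3 and dominated convergence give

$$\frac{2S_X+\frac12q_1(x)+\frac12q_1(y)}{\lambda}\longrightarrow(\xi-s)_+\quad\text{pointwise and in }L^2.\tag{13}$$

Choose $s=\mathbb E\xi+a_\tau\operatorname{sd}(\xi)$. Then (4) and Lemmas 1 and 2 give (11). □

**Proposition 1.** *For Lebesgue-almost every choice of $\Sigma_1,\dots,\Sigma_M$, among either diagonal or full matrices, the UBM has a dominant component or a simple tie.*

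*Proof.* If $D=1$, distinct variances give a dominant component. Let $D\ge2$. We may parametrize by the $A_i$, since inversion preserves null sets.

Consider the countably many lines $y+tz$ with $y,z\in\mathbb Q^D$ and $y_1z_2\ne y_2z_1$. None contains the origin. On each line, regard $P_{ij}(t)=(q_i-q_j)(y+tz)$ as a quadratic. For distinct $i,j,k$, the following are polynomials in the matrix entries: $\det(A_i-A_j)$, the discriminant of $P_{ij}$, and the resultant of $P_{ij}$ and $P_{ik}$.

None vanishes identically, even on diagonal matrices. For the discriminant, take the difference of forms to be $x_1^2-x_2^2$. For the resultant, take the differences $x_1^2$ and $x_2^2$. Discard the null set where any of these polynomials vanishes.

The $A_i$ are now distinct, so $\Delta>0$ on a dense open set. Suppose the same component $i$ is widest throughout that set. Then each $A_j-A_i$, $j\ne i$, is positive semidefinite and nonsingular, so $i$ is dominant.

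Otherwise, one of the lines meets two open cones with different uniquely widest components. It therefore contains a point $x$ where two components $i,j$ are both widest. The resultant excludes a third. The discriminant shows that the root of $P_{ij}$ is simple, so $z^\top(A_i-A_j)x\ne0$. Thus $x/\|x\|$ is a simple tie. □

### 3.5. Classification of Background Models

The next theorem requires no genericity.

**Theorem 2.** *For every system, as $\tau\to\infty$:*

*(a) if $\Delta=0$ in every direction, then $\mathrm{WAP}(\tau)=e^{-\Theta(\tau^2)}$;*

*(b) if $\Delta>0$ in every direction, then $\mathrm{WAP}(\tau)=e^{-\Theta(\tau)}$;*

*(c) otherwise, $\mathrm{WAP}(\tau)=\Theta(\tau^{-2})$.*

*Proof.* **(a)** Put $\Lambda=F^{-1}\sum_{x\in X}\|x\|$ and write $G_X=f(Z)$. The function $f$ is $C\Lambda$-Lipschitz, and $\mathbb Ef(Z)\ge f(0)$ by convexity. For any UBM, Lemma 3 therefore gives

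$$S_X-\mathbb ES_X\le C\Lambda\|Z\|+C.\tag{14}$$

We show that $\sigma_X\ge c(1+\Lambda)$ in case (a). For a frame $x\ne0$, let $k$ maximize $\ell_i(x)$ at $Z=0$. At least two components are widest at $x/\|x\|$, so we can choose one with $j\ne k$. Since $q_j(x)\le q_k(x)$, the normal variable $\ell_j(x)-\ell_k(x)$ has mean at least $-C\|x\|$. Its standard deviation is at least $c\|x\|$. Thus

$$\mathbb EG_x-G_x|_{Z=0}\ge\mathbb E(\ell_j(x)-\ell_k(x))_+\ge c\|x\|.$$

Average over the frames. Convexity and Gaussian integration by parts then give

$$c\Lambda\le\mathbb Ef(Z)-f(0)\le\mathbb E[Z^\top\nabla f(Z)]=\mathbb E[(\|Z\|^2-n)f(Z)]\le\sqrt{2n}\operatorname{sd}(f(Z)).$$

By Lemma 3, $\sigma_X\ge c\Lambda-C$. Together with Lemma 4, this gives $\sigma_X\ge c(1+\Lambda)$. By (14), acceptance requires $\|Z\|\ge c\tau-1$, which proves the upper bound.

For the lower bound, take the single frame $\lambda v$. By Lemma 3, for any UBM,

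$$\frac{S_X+\frac12\lambda^2\min_iq_i(v)}{\lambda}\longrightarrow\max_{i\text{ widest at }v}v^\top A_i\theta_i\quad\text{in }L^2.\tag{15}$$

The limit is bounded below by a nondegenerate normal variable. Hence (4) gives $\mathrm{WAP}(\tau)\ge e^{-C\tau^2}$ for large $\tau$.

**(b)** Let component 1 be dominant. For $j\ne1$ and every $x$,

$$\ell_j(x)-\ell_1(x)\le C\|x\|\|\theta\|-c\|x\|^2\le CV.\tag{16}$$

So $S_X$ differs from $F^{-1}\sum_x\ell_1(x)$ by at most $CV$. By Lemma 4, the normalized score is $Y=\beta^\top Z+R$ with $|R|\le CV$. Since $\|\beta\|\le\|Y\|_2+\|R\|_2\le C$, we have $Y\le CV$. Thus $\mathrm{WAP}(\tau)\le Ce^{-c\tau}$.

Conversely, let $X=(\lambda v,-\lambda v)$. The linear terms cancel, so $|S_X+\frac12\lambda^2q_1(v)|\le CV$. It follows that

$$\mathbb ES_X+\tau\sigma_X\le-c\lambda^2+C(1+\tau).$$

If $\theta$ is within distance 1 of $(\lambda v,-\lambda v,0,\dots,0)$, then $S_X\ge-C$ by (1). This event has probability at least $ce^{-C\lambda^2}$. When $\lambda^2$ is a sufficiently large constant multiple of $\tau$, the event implies acceptance.

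**(c)** The upper bound is Cantelli's inequality. In this case $D\ge2$, so the sphere is connected. We can therefore choose unit vectors $v_k\to v$ with $\varepsilon_k=\Delta(v_k)>0$ and $\varepsilon_k\to0$. After passing to a subsequence and relabelling, component 1 is widest at every $v_k$, and

$$(q_j(v_k)-q_1(v_k))/\varepsilon_k\to d_j\in[1,\infty]\qquad(j\ge2).$$

The set $J=\{j\ge2:d_j<\infty\}$ is nonempty.

Fix $s>0$ and put $\lambda_k=2s/\varepsilon_k$. Let $l(k)\to\infty$ so slowly that $\varepsilon_{l(k)}/\varepsilon_k\to\infty$. Use the two frames $\lambda_kv_k$ and $-\lambda_kv_{l(k)}$. At the first, $(\ell_j-\ell_1)/\lambda_k$ tends to $\xi_j-sd_j$, where $\xi_j=v^\top(A_j\theta_j-A_1\theta_1)$. At the second, it tends to $-\infty$. The sum of the frames is $o(\lambda_k)$. As in (13), increasing affine images of the scores converge in $L^2$ to

$$h=\max_{j\in J}h_j,\qquad h_j=(\xi_j-sd_j)_+.$$

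The standardized offsets $\alpha_j(s)=(sd_j-\mathbb E\xi_j)/\operatorname{sd}(\xi_j)$ are increasing affine functions of $s$. Some $i\in J$ has the smallest offset for all large $s$. For those $s$,

$$\|h\|_2^2\le\sum_{j\in J}\operatorname{Var}(\xi_j)\,m_2(\alpha_j(s))\le L^2\|h_i\|_2^2,\qquad L^2=\sum_{j\in J}\frac{\operatorname{Var}\xi_j}{\operatorname{Var}\xi_i}.$$

Define $\tau'$ by $1+\tau'^2=L^2(1+\tau^2)$. For large $\tau$, choose $s$ with $\alpha_i(s)=a_{\tau'}$. By (3) and (7), $\mathbb Eh+\tau\operatorname{sd}(h)\le\operatorname{sd}(\xi_i)\,\delta_{\tau'}$. Since $h\ge h_i$,

$$\mathrm{WAP}(\tau)\ge T_\tau(h)\ge H(\tau')\ge\frac{2}{e^2L^2(1+\tau^2)}.\qquad\square$$

When $v$ has a unique widest component, the limit in (15) is normal. So the acceptance rate of the wolf $\lambda v$ of [3] tends to $Q(\tau)$, as stated in Section 1.

### 3.6. Wolf against a Secret Background Model

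The utterance (12) requires precise knowledge of a tie, so one might hope to protect the system by hiding the UBM. Let the system now be random, with $D$, $M$ and $K$ fixed. The attacker may know its law but not its realization. Define

$$\mathrm{WAP}_{\rm sec}(\tau)=\sup_X\mathbb E_{\rm sys}\,\mathrm{AR}_\tau(X).$$

We model secrecy by the following condition.

**(S)** For every unit vector $v$ and all $i\ne j$, the random variable $q_i(v)-q_j(v)$ has a density bounded by $K$.

For example, (S) holds for a suitable $K$ if fixed matrices $A_i$ are multiplied by independent secret factors, uniform on $[1,1+\varepsilon]$.

**Theorem 3.** *Suppose that (S) holds and that the UBM has a simple tie with positive probability. Then, with constants depending on the law of the system, for all large $\tau$,*

$$c\,\tau^{-3}(\log\tau)^{-3/2}\le\mathrm{WAP}_{\rm sec}(\tau)\le C\,\tau^{-3}\log\tau.$$

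*The lower bound is achieved on average by $X=(\lambda U,-\lambda U)$, where $\lambda=\tau\log\tau$ and $U$ is uniform on the unit sphere.*

*Proof.* **Upper bound.** All constants in this part are uniform. Fix $X$. Take $r=C_1\sqrt{\log\tau}$ so that the event $\Omega=\{\|Z\|\le r\}$ has probability at least $1-\tau^{-3}$.

For each frame $x$, choose a component $i(x)$ minimizing $q_i(x)$. Then $0\le G_x-\ell_{i(x)}(x)\le C\|x\|\sqrt V$. Call $x\ne0$ *critical* if $\|x\|\,\Delta(x/\|x\|)\le C_2r$. If $C_2$ is large enough, every noncritical frame satisfies $G_x=\ell_{i(x)}(x)$ on $\Omega$. Put

$$W=\frac1F\sum_{x\text{ critical}}\|x\|.$$

By (S), a frame $x\ne0$ is critical with probability at most $Cr/\|x\|$. Hence $\mathbb E_{\rm sys}W\le Cr$.

Now fix the system. By Lemma 3, on $\Omega$ we have

$$S_X-\mathbb ES_X=\alpha+\beta^\top Z+R,\qquad|R|\le C(W\sqrt V+V),$$

for some $\alpha\in\mathbb R$ and $\beta\in\mathbb R^n$. For large $\tau$, rotational symmetry gives $\mathbb E[(\alpha+\beta^\top Z)^2\mathbf 1_\Omega]\ge(\alpha^2+\|\beta\|^2)/2$. The triangle inequality in $L^2$ then yields $|\alpha|+\|\beta\|\le C(\sigma_X+W+1)$. By Lemma 4, the normalized score is at most $C(r^2+rW)$ on $\Omega$.

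So, for large $\tau$ and small $c$, the condition $W\le c\tau/r$ excludes acceptance on $\Omega$ and implies $\mathrm{AR}_\tau(X)\le\tau^{-3}$. By Markov's inequality, this condition fails with probability at most $Cr^2/\tau$. When it fails, Cantelli's inequality still gives $\mathrm{AR}_\tau(X)\le\tau^{-2}$. Adding the two contributions proves the upper bound.

**Lower bound.** Fix a system in which components 1 and 2 have a simple tie at $v$, and put $B=A_2-A_1$. For $U$ in a small neighborhood of $v$, inequality (16) holds for $j\ge3$ at both frames. Put

$$s=\tfrac\lambda2U^\top BU,\qquad\xi=U^\top(A_2\theta_2-A_1\theta_1),\qquad\nu=\operatorname{sd}(\xi),\qquad a=\frac{s-|\mathbb E\xi|}{\nu},$$

where the moments are taken with $U$ fixed. Note that $c\le\nu\le C$. If $s\ge0$, Lemma 3 gives

$$S_X=-\tfrac12\lambda^2q_1(U)+\tfrac\lambda2h+R,\qquad h=(|\xi|-s)_+,\quad|R|\le CV.$$

Also $Q(a+y)\le\Pr[h>\nu y]\le2Q(a+y)$ for $y\ge0$.

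Define $a_*$ by $Q(a_*)=1/(16(1+\tau^2))$, so that $a_*\sim2\sqrt{\log\tau}$. Call $U$ *good* if it lies in the neighborhood and $a\in[a_*,a_*+1/a_*]$. For good $U$, (9) gives $\|h\|_2^2\le4\nu^2Q(a_*)/a_*^2$. By (3),

$$\mathbb ES_X+\tau\sigma_X\le-\tfrac12\lambda^2q_1(U)+\frac{\lambda\nu}{4a_*}+C\tau.$$

Since $\lambda/(a_*\tau)\to\infty$, the event $\{h>\nu/a_*,\ |R|\le\tau\}$ implies acceptance for large $\tau$. Its probability is at least $Q(a_*+2/a_*)-Ce^{-c\tau}\ge c\tau^{-2}$.

It remains to bound the probability that $U$ is good. The function $t=U^\top BU/2$ has the nonzero tangential gradient $Bv$ at $v$. We may use it as the first coordinate of a box-shaped chart around $v$, on which the uniform law has density bounded below. Fix the other coordinates. Then $a$ is a $C\lambda$-Lipschitz function of $t$. It is at most 0 at $t=0$, and at least $c\lambda-C$ at a fixed positive value of $t$. It therefore lies in $[a_*,a_*+1/a_*]$ on a set of length at least $c/(\lambda a_*)$.

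For this system, we have shown that $\mathbb E_U\mathrm{AR}_\tau(X)\ge c\tau^{-3}(\log\tau)^{-3/2}$ for all large $\tau$. Such systems have positive probability, so Fatou's lemma gives the same order after averaging over systems. Finally, the supremum over $X$ is at least the average over $U$. □

### 3.7. Wolf against a Finite Cohort

Implementations of T-norm use the empirical mean and standard deviation of a cohort of $N\ge2$ speakers. We take the divisor $N$ in both. Suppose the cohort and the target are independent draws from the population, unknown to the attacker. Let $\mathrm{WAP}_N(\tau)$ be the supremum over $X$ of the acceptance probability.

**Proposition 2.** *If the UBM has a simple tie, then $\mathrm{WAP}_N(\tau)\ge1/(N+1)$ for every $\tau>0$, with equality when $\tau^2\ge N-1$.*

*Proof.* Let $s_1<\dots<s_{L-1}$ divide the law of $\xi$ in (13) into $L$ equally likely cells. Fix $\omega>1$. Concatenate $L-1$ pairs of the form (12), the $l$th with amplitude $\omega^l\lambda$ and offset $s_l$. Up to an increasing affine map, the score converges pointwise as $\lambda\to\infty$ to

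$$\psi(\xi)=\sum_l\omega^l(\xi-s_l)_+.$$

Suppose that, for some $l$, the target has $\xi>s_l$ and all cohort members have $\xi\le s_l$. As $\omega\to\infty$, the value $\psi(\xi)/\omega^l$ tends to 0 on the cohort and stays above a positive number for the target. So the target is eventually accepted. This configuration has probability at least $1/(N+1)-N/L$. Let $\lambda$, $\omega$ and $L$ tend to infinity in that order, and apply Fatou's lemma.

For the upper bound, test each of the $N+1$ scores against the other $N$. If two pass, the cohort of the smaller one contains a value strictly more than $\tau$ standard deviations above its mean. Cantelli's inequality for that cohort gives $1/N<1/(1+\tau^2)$. So at most one score passes when $\tau^2\ge N-1$, and exchangeability completes the proof. □

## 4. NUMERICAL EVALUATION

### 4.1. Wolf Attack

The attack of Theorem 1 uses no information about the target.

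1. Find two directions with different widest components. For diagonal covariances, two coordinate axes suffice whenever their largest variances belong to different components.
2. Locate a tie $v$ on a generic segment joining neighborhoods of these directions. This requires solving only quadratic equations.
3. Compute the population mean and standard deviation of $\xi$. Submit (12) with $s=\mathbb E\xi+a_\tau\operatorname{sd}(\xi)$ and large $\lambda$. Repeating the pair lengthens the utterance without changing its score.

The attack of Theorem 3 uses no parameters of the system beyond $D$ and $\tau$. It takes the two wolves that [3] submits in separate trials and places them in one utterance.

### 4.2. Numerical Results

Table 1 evaluates formula (6). We ran no experiments on speech data. The last two columns bound the WAP of every system in our model that has a simple tie, regardless of $D$, $M$ and $\Gamma$. By Lemma 2, they differ by a factor of at most $e^2/2<3.7$ at every threshold.

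**Table 1:** Nominal rate and proved bounds on WAP (rounded).

| $a_\tau$ | threshold $\tau$ | nominal rate $Q(\tau)$ | lower bound $H(\tau)$ | upper bound $1/(1+\tau^2)$ |
|---|---|---|---|---|
| 0.50 | 2.09 | $1.8\times10^{-2}$ | 0.059 | 0.187 |
| 1.00 | 3.14 | $8.5\times10^{-4}$ | 0.028 | 0.092 |
| 1.25 | 3.95 | $4.0\times10^{-5}$ | 0.018 | 0.060 |
| 1.50 | 5.06 | $2.1\times10^{-7}$ | 0.011 | 0.038 |
| 1.75 | 6.63 | $1.7\times10^{-11}$ | 0.0066 | 0.022 |

Across the table the nominal rate falls by nine orders of magnitude, while the success rate of the wolf falls by a factor of about nine.

## 5. CONCLUSION

We determined how the wolf attack probability of normalized MAP scoring decays for Gaussian speaker populations. For a generic UBM without a dominant component it is asymptotic to $2/(e^2\tau^2)$. In terms of the nominal rate $\alpha=Q(\tau)$, this is $1/(e^2\log(1/\alpha))$. Secrecy of the UBM, in the sense of (S), gains only one power of $\tau$ up to logarithms.

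The proofs also identify two defenses. If every covariance matrix is shared by at least two components, Theorem 2(a) restores decay of the form $e^{-\Theta(\tau^2)}$ against all inputs. If the mean frame norm is limited to $\Lambda$, then (14) and Lemma 4 bound the acceptance rate by $C\exp(-c\tau^2/(1+\Lambda)^2)$ for every UBM. The constants in these two guarantees, and in the error term of (10), depend on the dimension, and we do not claim that they are useful at practical thresholds. The lower bound (11) has no such dependence. Our attacks need large injected features, and we have not shown that they can be realized through a microphone.
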